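# Logarithmic relaxation at the tricritical point of the Ising $p$-spin glass in a field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium Glauber dynamics of the infinite-range Ising spin glass with $p$-spin interactions, $p\ge3$, in a magnetic field is studied rigorously, with the limit $N\to\infty$ taken at fixed time. We prove that at a tricritical point the spin autocorrelation approaches its limit as an explicit constant times $1/\ln^2t$. When this point is approached within the replica symmetric phase, the rescaled autocorrelation converges to a Weierstrass elliptic function of $\ln t$, stopped at its first minimum. On an approach transversal to the Almeida–Thouless line from its stable side, the relaxation time diverges as $\exp[(c+o(1))\,r^{-1/4}]$, where $r$ is the Almeida–Thouless eigenvalue and $c$ is explicit.

**Short title:** Tricritical dynamics of the $p$-spin model

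## 1. Introduction

The Ising spin glass with $p$-spin interactions has the Hamiltonian
$$\mathcal H(\sigma)=-\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}-h\sum_i\sigma_i,\qquad\sigma\in\{\pm1\}^N,$$
with independent centered Gaussian couplings of variance $p!/(2N^{p-1})$. Throughout, $p\ge3$ is an integer, $h>0$ and $\beta=1/T$. Using replicas, de Oliveira and Fontanari [1] found that the glass transition is discontinuous in weak fields and continuous in strong ones. They located the tricritical point in between, at $T\approx0.74$, $h\approx0.57$ for $p=3$. The model thus joins the mean-field scenario for structural glasses to that of the Sherrington–Kirkpatrick (SK) model. We ask how it relaxes where the two meet.

On either side one expects power laws [2–4], with exponents determined by the statics [5]. These exponents vanish at the tricritical point. In the closed equations of mode-coupling theory such a point is called an $A_3$ singularity. There Götze and Sjögren [6] obtained, by asymptotic expansion, a $1/\ln^2t$ decay and an elliptic scaling function (see also [7]). The form of our answer is theirs. The difficulty is that Ising spins obey no closed mode-coupling equation.

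Rigorous work has settled the static phase diagram at $h=0$ [8] and the Almeida–Thouless (AT) line of the SK model [9]. For discrete-spin dynamics there are limit theorems on bounded time intervals [10, 11], and a scaling limit for the critical SK autocorrelation in zero field [12]. We know of no proof of the $A_3$ laws for a microscopic Ising model.

In this paper we give one. Put $\xi(x)=\beta^2x^p/2$. A *point* is a triple $(T,h,q)$ with
$$q=\mathbb E\tanh^2y,\qquad y\sim\mathcal N(\beta h,\xi'(q)).\tag{1}$$
It is *replica symmetric* (RS) if $N^{-1}\mathbb E\ln\sum_\sigma e^{-\beta\mathcal H}$ converges to
$$\mathcal P(\xi)=\mathbb E\ln2\cosh\big(\beta h+\sqrt{\xi'(q)}\,Z\big)+\tfrac12\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big],$$
where $Z$ is standard Gaussian. Given $y$, let $S=\pm1$ have probability proportional to $e^{Sy}$, and define
$$Q_y(d)=\mathbb E\big[\tanh^2(y+dS+\sqrt d\,Z)\mid y\big],\qquad Q(d)=\mathbb E\,Q_y(d),$$
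$$F(x)=q+x-Q\big(\xi'(q+x)-\xi'(q)\big)=rx+vx^2+\mu x^3+O(x^4).\tag{2}$$
With $a_k=\mathbb E\,\mathrm{sech}^{2k}y$ and derivatives of $\xi$ taken at $q$,
$$r=1-\xi''a_2,\qquad v=-\tfrac12\xi'''a_2-\xi''^2(2a_2-3a_3).$$
A point is *tricritical* if $r=v=0$. These are the conditions $B_0(q)=B_2(q,1)=0$ of [1].

In the Glauber dynamics each spin is resampled at rate one from its conditional Gibbs law. We start it from the Gibbs measure. Writing $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$, we set
$$C(t)=\lim_{N\to\infty}\mathbb E\,R(\sigma(0),\sigma(t)),\qquad\tau=\int_0^\infty(C(t)-q)\,dt.$$

**Theorem.** *For every $p\ge3$ a tricritical point exists, every tricritical point is RS, and $C(t)$ exists at every RS point. Fix a tricritical point, and evaluate $\mu$ and $A=\pi^2a_3/(6a_2^2)$ there. Then $\mu>0$ and the following hold.*

*(a) At the tricritical point,*
$$\lim_{t\to\infty}(C(t)-q)\ln^2t=4A/\mu.$$

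*(b) Take a sequence of RS points converging to it, and numbers $\epsilon\downarrow0$, such that $r/\epsilon^2\to\hat r$ and $v/\epsilon\to\hat v$, both finite. Let $x_*\ge0$ be the largest real zero of $P(x)=\hat rx+\hat vx^2+\mu x^3$. Then, locally uniformly in $u>0$,*
$$\frac{C(e^{u/\sqrt\epsilon})-q}{\epsilon}\to Y(u),\qquad\text{where}\quad\int_{Y(u)}^\infty\sqrt{\frac A{P(x)}}\,dx=u,$$
*with $Y(u)=x_*$ if this equation has no solution above $x_*$.*

*(c) If moreover $\hat r>0$ and $P>0$ on $(0,\infty)$, then $\sqrt\epsilon\,\ln\tau\to\int_0^\infty\sqrt{A/P}\,dx$. In particular, along a straight line in the $(T,h)$ plane that reaches the tricritical point from the side $r>0$, transversally to the AT line $r=0$,*
$$\ln\tau\sim\frac{\Gamma(1/4)^2\sqrt A}{2\sqrt\pi}\,(\mu r)^{-1/4}.\tag{3}$$

The paper proceeds as follows. Section 2 supplies the static input. In Sec. 3 we reduce the dynamics to a single spin by the dynamical cavity method of the physics literature [13, 14], and expand around the static solution with a controlled error. In Sec. 4 a maximum principle turns this expansion into the relaxation laws. Section 5 discusses the scope of the result. We write $K$ for constants that may change from line to line.

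## 2. The replica symmetric solution

### 2.1 Tricritical point

**Proposition 1.** *A tricritical point exists. At each one, $\mu>0$ and $F>0$ on $(0,1-q]$. Nearby, $q$ is a smooth function of $(T,h)$, and $\nabla r\ne0$.*

*Proof.* Put $\lambda_0=\xi'(q)$, $\theta=\beta h/\lambda_0$ and $\kappa=(p-2)/(p-1)$. Each pair $(\lambda_0,\theta)\in(0,\infty)^2$ determines $q$ by (1), and then $\beta$ and $h$. In these coordinates
$$r=1-(p-1)\lambda_0a_2/q,\qquad\partial r/\partial\theta>0,$$
because $a_2$ decreases and $q$ increases with the mean of $y$. At $r=0$ the $q$-derivative of the right side of (1) is $\xi''\,\mathbb E[\mathrm{sech}^4y-2\tanh^2y\,\mathrm{sech}^2y]<1$. Hence $(T,h)$ are local coordinates, which proves the last assertion.

For $\lambda=\lambda_0+d$ let $a_k(\lambda)=\mathbb E\,\mathrm{sech}^{2k}(y+dS+\sqrt dZ)$. Up to a common constant factor,
$$a_k(\lambda)=e^{-\lambda/2}\int\rho(\lambda,x)\,\mathrm{sech}^{2k-1}x\,dx,\qquad\partial_\lambda\rho=\tfrac12\partial_x^2\rho,\qquad\rho(\lambda_0,x)=e^{-x^2/2\lambda_0}\frac{\cosh\theta x}{\cosh x}.$$
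It follows that
$$a_k'=2k(k-1)a_k-k(2k-1)a_{k+1},\qquad Q'(d)=a_2(\lambda).\tag{4}$$
Let $\chi=\mathrm{sech}^2x$, let $\langle\cdot\rangle$ be the average with weight $\rho\,\mathrm{sech}^3x$, and put $z=\langle\chi\rangle$ and $B=\lambda^\kappa a_2(\lambda)$. At $\lambda=\xi'(q+x)$ we have $F'(x)=1-(1-r)B(\lambda)/B(\lambda_0)$. Also
$$\psi:=(\ln B)'=\kappa/\lambda+4-6z,\qquad z'=8z+6z^2-15\langle\chi^2\rangle.$$
Thus $v$ has the sign of $-\psi(\lambda_0)$.

*Claim: if $\theta\ge1$, $\lambda\ge\lambda_0$ and $\psi(\lambda)=0$, then $\psi'(\lambda)<0$.*

We use two facts. Call an even function unimodal if on $x>0$ it is first nondecreasing and then nonincreasing.

First, if $\rho/\rho_*$ is unimodal and $\rho,\rho_*$ give the same $z$, then $\langle\chi^2\rangle\le\langle\chi^2\rangle_*$. Indeed, the difference of the normalized weights is positive on an interval with endpoints $\chi_1,\chi_2$ and nowhere else. Integrate $(\chi-\chi_1)(\chi-\chi_2)$ against it.

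Second, the ratio of two even positive heat solutions stays unimodal, or monotone in $|x|$, if it is so initially. This is the variation-diminishing property of the totally positive kernel $\cosh(xx')$ on $(0,\infty)^2$ [15].

At a zero of $\psi$ we have $z>2/3$. If $z\le3/4$, write $z=(9-\alpha^2)/12$ with $0\le\alpha<1$, and take $\rho_*=e^{\alpha^2\lambda/2}\cosh\alpha x$. By (4), $\rho_*$ gives this value of $z$ at all times. At $\lambda_0$,
$$\partial_x\ln(\rho/\rho_*)=\theta\tanh\theta x-\tanh x-\alpha\tanh\alpha x-x/\lambda_0,$$
which is decreasing after division by $\tanh\theta x$. The ratio is therefore unimodal, so $z'\ge0$ and $\psi'<0$.

Now let $z>3/4$. Denote by $z_\lambda$ the value of $z$ for the Gaussian $e^{-x^2/2\lambda}$; it decreases to $3/4$ as $\lambda\to\infty$. Since $\rho e^{x^2/2\lambda}$ is nondecreasing in $|x|$, we have $z\le z_\lambda$, so $z=z_{\lambda'}$ for some $\lambda'\ge\lambda$. At time $\lambda_0$ the corresponding Gaussian solution has variance at least $\lambda_0$, and the previous argument shows that $\rho/e^{-x^2/2\lambda'}$ is unimodal. So is $e^{-x^2/2\lambda'}/\mathrm{sech}^nx$, where we choose $n>0$ with $z=(n+3)/(n+4)$. Two comparisons give $\langle\chi^2\rangle\le z(2-z)/(3-2z)$, that is,
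$$z'\ge-\frac{z(3z-2)(4z-3)}{3-2z}.$$
Since $\kappa/\lambda=6z-4$, it suffices to show
$$3\kappa z(4z-3)<(6z-4)(3-2z).$$

For $\kappa\le2/3$ the right side exceeds the left by at least $4(5z-3)(1-z)>0$. For $\kappa>2/3$ it does so by at least $-24z^2+35z-12$, which is positive on $[3/4,9/10]$. In this case $\lambda>1/3$. Integrate the derivative of $\chi\tanh x$ by parts against $e^{-x^2/2\lambda}\mathrm{sech}^3x$, and use $|x|\chi\le|\tanh x|$. For this weight we get
$$1-7\langle\tanh^2x\rangle+6\langle\tanh^4x\rangle\le3\langle\tanh^2x\rangle.$$
Hence $z\le z_\lambda\le9/10$, and the claim follows.

*A tricritical point has $\theta>1$.* For $\theta=1$ the function $\rho$ is Gaussian, and $\psi$ equals $\psi_1(\lambda)=\kappa/\lambda+4-6z_\lambda$ whatever $\lambda_0$ is. Suppose a tricritical point had $\theta\le1$. Then $z\ge z_{\lambda_0}$, so $\psi_1(\lambda_0)\ge0$, and the claim gives $\psi_1>0$ on $(0,\lambda_0)$. For $\theta=1$ this implies
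$$q=\int_0^{\lambda_0}a_2(\lambda)\,d\lambda<\frac{\lambda_0a_2(\lambda_0)}{1-\kappa},$$
that is, $r<0$. Then $r<0$ for all $\theta\le1$, a contradiction.

At a tricritical point, therefore, $\psi'(\lambda_0)<0$ and $\psi<0$ beyond $\lambda_0$. This gives $\mu>0$ and $F'>0$ on $(0,1-q]$.

*Existence.* At $\theta=0$ the Gaussian Poincaré inequality gives $q\le\lambda_0a_2$, so $r<0$. As $\theta\to\infty$, $r\to1$. Hence $r=0$ is a continuous curve $\theta(\lambda_0)$. On it $\psi(\lambda_0)>0$ for small $\lambda_0$. For large $\lambda_0$ we have $r>0$ at $\theta=1$, so $\theta(\lambda_0)<1$, $z\ge3/4$ and $\psi(\lambda_0)<0$. Thus $v$ vanishes somewhere on the curve. ∎

### 2.2 Free energy and overlap

**Lemma 2.** *A point is RS if $r\ge0$ and $\int_0^x\xi''(q+u)F(u)\,du\ge0$ for $0\le x\le1-q$. In particular, tricritical points are RS.*

*Proof.* We use the Parisi formula [16, Ch. 3] and the criterion of [17, Cor. 3.6]. Together they say that the point is RS if $q$ minimizes
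$$x\mapsto\int_x^1\xi''(u)(\tilde q(u)-u)\,du\quad\text{on }[0,1].$$
Here $\tilde q(u)=u-F(u-q)$ for $u\ge q$. For $u<q$, $\tilde q(u)=\mathbb E(\mathbb E[\tanh y_q\mid y_u])^2$, where $y_u$ is a Brownian motion from $\beta h$ at time $\xi'(u)$. As in [9], the Poincaré inequality gives, for $u<q$,
$$\tilde q(u)\ge q-a_2(\xi'(q)-\xi'(u))\ge u.$$
The hypothesis covers the range $u\ge q$. ∎

**Lemma 3.** *At an RS point the overlap of two independent Gibbs samples converges to $q$ in probability.*

*Proof.* Write $-\beta\mathcal H=U+\beta h\sum\sigma_i$. We use Guerra's bound, with Talagrand's positivity principle to exclude negative overlaps [16, Ch. 3], in the following form. Restrict to any subset of the cube, and replace $U$ by a centered Gaussian process with covariance $N\tilde\xi(R)+o(N)$. If the polynomial $\tilde\xi$ lies above its tangent at $q$ on $[0,1]$ and $\tilde\xi'(q)\ge0$, the upper limit of the free energy is at most $\mathcal P(\tilde\xi)$.

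For $\tilde\xi=\xi$ this bound holds at every field, with $q$ kept fixed, and is attained at $h$. Gaussian concentration and Chernoff's bound then show that the magnetization concentrates at $M=\mathbb E\tanh y>0$. Restrict to a band of magnetizations $M+o(1)$ whose Gibbs mass tends to one.

Let $U_k$ be the part of the multilinear polynomial $U$ of degree $k$ in $\sigma-M\mathbf 1$. On the band, the values of $U$ at $M\mathbf 1+a(\sigma-M\mathbf 1)$ and $M\mathbf 1+a'(\sigma'-M\mathbf 1)$ have covariance $N\xi(M^2+aa'(R-M^2))+o(N)$. Comparing coefficients in $a,a'$, we find that $U+\delta U_k$ corresponds to
$$\xi_\delta(x)=\xi(x)+(2\delta+\delta^2)b_k(x-M^2)^k,\qquad b_k=\xi^{(k)}(M^2)/k!>0.$$

For $k=1,2$ the bound applies to small $\delta$ of either sign, and it is attained at $\delta=0$. The free energy is convex in $\delta$, so its derivative at zero converges to that of $\mathcal P(\xi_\delta)$. By Gaussian integration by parts and (1), this says that the mean of $(R-M^2)^k$ tends to $(q-M^2)^k$. The cases $k=1,2$ prove the lemma. ∎

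## 3. The cavity formulation

### 3.1 Effective spin

Call $\Delta(t)=\int e^{-\lambda t}\nu(d\lambda)$ *admissible* if $\nu$ is a finite positive measure on $[0,\infty)$ with finite first moment. Given $y\in\mathbb R$, draw $S(0)$ with probability proportional to $e^{S(0)y}$. Let $S$ flip at rate $\frac12(1-S\tanh\eta)$, where
$$\eta(t)=y+\zeta(t)+\Delta(t)S(0)-\int_0^t\Delta'(t-u)S(u)\,du\tag{5}$$
and $\zeta$ is an independent centered Gaussian process with covariance $\Delta(|t-t'|)$. Put $\Psi_{y,\Delta}(t)=\mathbb E\,S(0)S(t)$.

**Lemma 4.** *There is a locally bounded $K_t$, depending only on $t$, such that*
$$|\Psi_{y,\Delta}(t)-\Psi_{y,\tilde\Delta}(t)|\le K_t\Big(|\Delta-\tilde\Delta|(0)+\int_0^t|\Delta-\tilde\Delta|\Big).$$

*Proof.* Write $\eta(t)=y+\zeta(t)+\Delta(0)S(t)-\int_0^t\Delta(t-u)\,dS(u)$. Given $\zeta$, the likelihood of the path $S$ relative to flips at rate one is at most $e^t$. The flip rate and its logarithm have bounded first and second derivatives in $\eta$.

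Interpolate linearly between $\Delta$ and $\tilde\Delta$. By Gaussian integration by parts, the derivative of the $\zeta$-averaged likelihood is bounded by
$$Ke^t\Big(|\Delta-\tilde\Delta|(0)\,n([0,t])+\iint|\Delta-\tilde\Delta|(|u-u'|)\,n(du)\,n(du')\Big),$$
where $n$ is Lebesgue measure on $[0,t]$ plus the counting measure of the flips. Averaging over the Poisson flips gives the result. ∎

Suppose that $\nu=\sum_ik_i^2\delta_{\lambda_i}$ is a finite sum with all $\lambda_i>0$, and let $\Lambda=\mathrm{diag}(\lambda_i)$. Then $\eta=y+k\cdot x$, where
$$dx=-\Lambda(x-Sk)\,dt+\sqrt{2\Lambda}\,dW,\qquad x(0)\sim\mathcal N(S(0)k,I).$$
The pair $(S,x)$ is stationary and reversible, with Dirichlet form
$$\mathcal E(\varphi)=\mathbb E[\nabla\varphi\cdot\Lambda\nabla\varphi]+\mathbb E\,\mathrm{Var}(\varphi\mid x).\tag{6}$$
In particular, $\Psi_{y,\Delta}-\tanh^2y$ is completely monotone. By Lemma 4 this extends to all admissible $\Delta$.

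### 3.2 Thermodynamic limit

Let $\partial_i$ differentiate the multilinear extension of a function on the cube. Flipping spin $i$ changes $f$ by $d_if=-2\sigma_i\partial_if$. The generator is
$$L=\sum_ic_id_i=\sum_i(m_i-\sigma_i)\partial_i,\qquad m_i=\tanh(\beta h+\partial_iU),\quad c_i=\tfrac12(1-\sigma_im_i).$$
With probability tending to one, all the matrices $(U_{ij})=(\partial_i\partial_jU(\sigma))$ have operator norm at most $K$. This follows from a union bound over $\sigma$ and a net of the sphere.

Call a scalar or vector valued function $f$ *slow* if the matrix $(\partial_if)_i$ has operator norm $O(N^{-1/2})$, uniformly in $\sigma$.

**Lemma 5.** *On this event, $|\partial e^{tL}f|^2\le e^{Kt}e^{tL}|\partial f|^2$. Consequently $e^{tL}$ preserves slowness. For scalar slow $f$, the variance of $f(\sigma(t))$ given $\sigma(0)$ is $O(1/N)$, and in equilibrium $f(\sigma(t))-f(\sigma(0))=O(N^{-1/2})$ in $L^2$.*

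*Proof.* With $f_i=\partial_if$ and $f_{ij}=\partial_i\partial_jf$, the product rule gives
$$L|\partial f|^2-2\,\partial f\cdot\partial Lf=4\sum c_if_{ij}^2+2|\partial f|^2-2\sum f_if_j\,\partial_jm_i+4\sum\sigma_jf_jf_{ij}\,\partial_jm_i.$$
The matrix $\partial_jm_i=(1-m_i^2)U_{ij}+O(U_{ij}^2)$ has bounded norm, since the error has bounded row and column sums. Moreover $|\partial_jm_i|\le Kc_i|U_{ij}|$, so the last term is at least $-4\sum c_if_{ij}^2-K|\partial f|^2$.

The whole expression is thus at least $-K|\partial f|^2$. The Bakry–Émery interpolation, which differentiates $e^{uL}|\partial e^{(t-u)L}f|^2$ in $u$, gives the estimate. The conditional variance equals $\int_0^te^{uL}\sum_ic_i(d_ie^{(t-u)L}f)^2du$, and the equilibrium mean square increment is at most $2t$ times the Dirichlet form of $f$. ∎

**Proposition 6.** *At an RS point $C(t)$ exists, $\Delta=\xi'(C)-\xi'(q)$ is admissible, and*
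$$C(t)=\mathbb E\,\Psi_{y,\Delta}(t)\tag{7}$$
*with $y$ as in (1). The function $G=C-q$ is completely monotone with $|G'|\le2$. For each $t$, $G(t)$ depends continuously on the RS point.*

*Proof.* Write $\sigma=(\omega,S)$, where $S$ is the last spin, and $U=U'(\omega)+SX(\omega)$. Here $X=J'\cdot\Xi(\omega)$, with $J'$ a standard Gaussian vector independent of $U'$, and
$$\Xi(\omega)\cdot\Xi(\omega')=\xi'(R(\omega,\omega'))+O(1/N).$$
The map $\Xi$ is slow, since $\partial_i\Xi\cdot\partial_j\Xi$ is $O(N^{-1})$ for $i=j$ and $O(N^{-2})$ otherwise.

Let $\pi$, $L'$, $P_t$ and $c_i$ be the Gibbs measure, generator, semigroup and rates of the isolated system $\omega$. We discard the event on which Lemma 5 fails for it. The full Gibbs measure is
$$\frac{\pi(\omega)\,e^{S(\beta h+X(\omega))}}{2\,\pi[\cosh(\beta h+X)]}.\tag{8}$$
Its density relative to $\pi$ has bounded moments of all orders, and the reciprocal density is tight. So Lemma 3 holds for $\pi$, and moment estimates under $\pi$ pass to the full stationary process at each time. In the full process, $\omega_i$ flips at rate
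$$c_i^S=c_i+Sc_i(1-c_i)\,d_iX+O((d_iX)^2).\tag{9}$$
Hence $(L-L')f=O(N^{-1/2})$ in $L^2$ for every slow $f(\omega)$.

*Step 1: a frozen correlation function.* Define
$$\Phi_t(\omega)=[P_tR(\omega,\cdot)](\omega),\qquad X_u=P_uX,\qquad\Sigma_{u,u'}=P_u\Xi\cdot P_{u'}\Xi.$$
By Lemma 5 and the product rule, $\Phi_t$ and $\Sigma_{u,u'}$ are slow. They are therefore asymptotically constant along either dynamics.

For a two-sided stationary path of the isolated system, Lemma 5 gives
$$R(\omega_{-u},\omega_{u'})=\Phi_{u+u'}(\omega_{-u})+o(1)=\Phi_{u+u'}(\omega_0)+o(1).$$
Conditioning on $\omega_0$ and using reversibility, we get $\Sigma_{u,u'}=\xi'(\Phi_{u+u'})+o(1)$ in probability.

Since $\Phi$ is 2-Lipschitz in $t$, it has a subsequential limit in law, possibly random. Call it $\Phi$ again, and put $\Delta=\xi'(\Phi)-\xi'(q)$. All limits below are taken jointly with this one.

*Step 2: the initial condition.* Under $\pi$ and given $\omega$, the variables $\pi[X]$ and $X_u-\pi[X]$ are jointly Gaussian. By Lemma 3 and Step 1, in the limit the first has variance $\xi'(q)$ and is independent of the others, whose covariance is $\Delta(u+u')$. Thus $\Delta$ is bounded, Lipschitz and defines a positive semidefinite kernel $\Delta(u+u')$. By the Bernstein–Widder theorem it is admissible.

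A second-moment computation using Lemma 3 gives $\pi[e^{\pm(X-\pi[X])}]\to e^{\Delta(0)/2}$. Insert this in (8). In the limit, given $\Phi$:

- $y=\beta h+\pi[X]$ has the law (1);
- $S(0)$ has probability proportional to $e^{S(0)y}$;
- $X_u(\omega_0)-\pi[X]-\Delta(u)S(0)$ is an independent centered Gaussian process with covariance $\Delta(u+u')$.

*Step 3: quadratic variations.* Since $P_u\Xi$ is slow, the Gaussian vector $(d_iX_u)_i$ has covariance of norm $O(1/N)$. So $\sum_ic_i\,d_iX_u\,d_iX_{u'}$ differs by $O(N^{-1/2})$ from its $J'$-average. That average is bounded and equals
$$\gamma_{u,u'}=L'\Sigma_{u,u'}-\Big(\frac\partial{\partial u}+\frac\partial{\partial u'}\Big)\Sigma_{u,u'}.$$
Because $\Sigma_{u,u'}$ is slow, Dynkin's formula shows that the time integral of the first term tends to zero. For $u,u'>0$ the second term is approximated by a difference quotient, uniformly in $N$, since $\|L'^2P_u\Xi\|_{L^2(\pi)}\le K/u^2$. Step 1 now gives
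$$\int_0^t\gamma_{u,u'}(\omega_{t'})\,dt'\to-2t\,\Delta'(u+u').\tag{10}$$

Since $L'\Xi$ is bounded, the Dirichlet form of $(P_u-P_{u'})\Xi$ is $O(|u-u'|)$. Thus $\gamma_{u,u'}$ is equicontinuous in $L^1(\pi)$ as a function of $u,u'\ge0$. It follows that (10) also holds with indices that vanish or vary continuously with time. The factor $S$ may be inserted in the integral too, since its number of jumps is tight.

*Step 4: the local field.* Dynkin's formula for $u\mapsto X_{t-u}(\omega_u)$ reads
$$X(\omega_t)=X_t(\omega_0)+\int_0^t(L-L')X_{t-u}\,du+M^t_t,$$
where $(M^t_u)_{u\le t}$ is a martingale. By (9), the integrand is
$$\tfrac12S\gamma_{0,t-u}+\tfrac12\sum_ic_i^S\vartheta_i+o(1),\qquad\vartheta_i=S(1-2c_i)\,d_iX\,d_iX_{t-u}.$$

We remove the second term by the forward–backward martingale argument of Lyons and Zheng. The sum of the $\vartheta_i$ over the jumps of $\omega$ equals $\int_0^t\sum_ic_i^S\vartheta_i\,du$ up to a martingale of variance $O(1/N)$. Flipping $\omega_i$ changes the sign of $\vartheta_i$. So, by time reversal, minus that sum equals the same integral up to such a martingale. The integral therefore tends to zero.

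By Step 3 the drift converges to $-\int_0^t\Delta'(t-u)S(u)\,du$, and
$$\langle M^t,M^{t'}\rangle_u\to\Delta(t+t'-2u)-\Delta(t+t').$$
The processes $X(\omega_\cdot)$ and $M^t$, for rational $t$, are tight with continuous limits, since their drift and bracket rates have bounded moments and their jumps vanish.

In the limit the $M^t$ are continuous martingales whose brackets are known at time zero. The spin flips at rate $\frac12(1-S\tanh\eta)$, where $\eta$ is the limit of $\beta h+X(\omega_\cdot)$. Represent these flips by thinning a Poisson measure. Given $\Phi$, the martingales are Gaussian, and they, the Poisson measure and the initial data are independent [18, Ch. II]. Adding the covariance from Step 2 to that of the $M^t_t$ gives $\Delta(|t-t'|)$. So, given $\Phi$, the limit is the process (5).

*Step 5: closure.* Let $\Phi^N$ be the analogue of $\Phi$ for the full system. Duhamel's formula and (9) give $\Phi^N_t(\omega,S)-\Phi_t(\omega)\to0$. By the symmetry among sites, for bounded continuous $\phi$,
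$$\mathbb E[\phi(\Phi^N)S(0)S(t)]=\mathbb E[\phi(\Phi^N)\Phi^N_t].$$
Hence $\Phi$ solves (7) almost surely. By Lemma 4 and Gronwall's inequality, the solution is unique and continuous in the parameters. So $\Phi$ is deterministic and independent of the subsequence. Complete monotonicity follows from Sec. 3.1. ∎

### 3.3 Expansion around the static solution

Let $\Theta$ be an exponential time of mean $1/s$. In this subsection $\Delta$ inside an expectation means $\Delta(\Theta)$. Put
$$D_n=\mathbb E\Delta^n,\quad D=D_1,\quad\mathcal W=\mathbb E[(\Delta-D)^2(\Delta+D)],\quad b=\tanh y,\quad\chi=1-b^2.$$

**Proposition 7.** *For every admissible $\Delta$, every $y\in\mathbb R$ and every $s>0$,*
$$\mathbb E\Psi_{y,\Delta}(\Theta)\ge Q_y(D),\tag{11}$$
$$\mathbb E\Psi_{y,\Delta}(\Theta)=Q_y(D)+2b^2\chi^2\,\mathrm{Var}\,\Delta+O(D^4+\mathcal W+s).\tag{12}$$
*The implied constant depends only on upper bounds for $\Delta(0)$ and $|\Delta'(0)|$.*

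*Proof.* By Lemma 4 we may assume that $\nu$ is a finite sum and use (6). The variational formula for the resolvent is
$$1-\mathbb E\Psi(\Theta)=\inf_f\{\mathbb E(f-S)^2+\mathcal E(f)/s\}.$$

*Lower bound.* Put $\tilde k=s(s+\Lambda)^{-1}k$ and $d=\tilde k\cdot\Lambda\tilde k/s$. Given $S$, the variable $\tilde k\cdot x+\sqrt dZ$ has law $\mathcal N(DS,D)$. Take $f(x)=\mathbb E_Z\tanh(y+\tilde k\cdot x+\sqrt dZ)$. Then
$$\nabla f\cdot\Lambda\nabla f/s=\big(\mathbb E_Z[Z\tanh(\cdots)]\big)^2\le\mathrm{Var}_Z\tanh(\cdots).$$
The infimum is thus at most $\mathbb E(\tanh(\cdots)-S)^2=1-Q_y(D)$. This proves (11).

*The residual.* Let $\bar S=S-b$, $\ell(\varphi)=\mathbb E\bar S\varphi$ and $\mathcal B(\varphi)=\mathbb E\varphi^2+\mathcal E(\varphi)/s$. For a trial function $f$, set $\mathcal R=\ell-\mathcal B(f,\cdot)$. Completing the square gives
$$\mathbb E\Psi(\Theta)-b^2=\ell(f)+\mathcal R(f)+\sup_\varphi\frac{\mathcal R(\varphi)^2}{\mathcal B(\varphi)}.\tag{13}$$

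For functions of $x$, let $(f,\varphi)$ be the mean of $f\varphi+\nabla f\cdot\Lambda\nabla\varphi/s$ under $\mathcal N(bk,I)$, and let $\|\cdot\|$ be its norm. With $\partial=k\cdot\nabla$, translation by $\bar Sk$ is $e^{\bar S\partial}$, so
$$\mathcal R(\varphi)=\mathbb E_S\big(\bar S-e^{\bar S\partial}f,\;e^{\bar S\partial}\varphi\big).$$

Let $H_n(k)$ be the $n$th Wick power of $k\cdot(x-bk)$. For a function $\phi$ of $\Theta$ define
$$I_n[\phi]=\mathbb E_\Theta[\phi\,H_n(e^{-\Theta\Lambda}k)],\qquad e_n=I_n[1].$$
Different degrees are orthogonal, and
$$\partial I_n[\phi]=nI_{n-1}[\phi\Delta],\qquad(e_n,\partial\varphi)=(e_{n+1},\varphi),$$
$$(I_n[\phi],e_n)=n!\,\mathbb E[\phi\Delta^n],\qquad\|I_n[\phi]\|^2\le n!\,\mathbb E[\phi^2\Delta^n].\tag{14}$$
Indeed, the inner product weights a Hermite monomial of total rate $\lambda$ by $1+\lambda/s=1/\mathbb Ee^{-\lambda\Theta}$. This gives the identities. The inequality comes from $(\mathbb E\phi e^{-\lambda\Theta})^2\le\mathbb Ee^{-\lambda\Theta}\,\mathbb E\phi^2e^{-\lambda\Theta}$.

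We shall also use the bounds
$$(\mathrm{Var}\,\Delta)^2+D\,\mathrm{Var}\,\Delta=O(\mathcal W),\qquad D_4=O(D^4+\mathcal W),$$
$$\mathbb E[(\Delta^j-D^j)\Delta^n]=O(\mathcal W)\quad(j+n\ge3).\tag{15}$$
They follow from Cauchy–Schwarz applied to $\mathrm{Var}\,\Delta=\mathbb E(\Delta-D)\Delta$, and from Taylor's formula at $\Delta=D$.

*The trial function.* Let $\alpha_2=-2b\chi$ and $\alpha_3=4\chi-6\chi^2$ be the third and fourth cumulants of $S$, and put
$$\Pi(z)=(\chi-\chi^2D)z+\tfrac12\alpha_2z^2+\tfrac16\alpha_3z^3.$$
We take $f=\Pi(e)$, meaning that each $z^n$ is replaced by $e_n$. Then
$$e^{\bar S\partial}f=\Pi(e+\bar SD)+E,$$
where $E$ is a bounded linear combination of the $I_n[\Delta^j-D^j]$ with $j\ge1$ and $n+j\le3$. By (14) and (15), $\|E\|^2=O(\mathcal W)$. Therefore
$$\mathcal R(\varphi)=\sum_n\rho_n(e_n,\varphi)-\mathbb E_S(E,e^{\bar S\partial}\varphi),\qquad\sum_n\rho_nz^n=\mathbb E_S\,e^{\bar Sz}\big[\bar S-\Pi(z+\bar SD)\big].$$
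Expanding, we find
$$\rho_0=O(D^2),\qquad\rho_1=\big[\chi^3-\tfrac12(\alpha_2^2+\chi\alpha_3)\big]D^2+O(D^3),$$
$$\rho_2=-\tfrac32\chi\alpha_2D+O(D^2),\qquad\rho_3=O(D),\qquad|\rho_n|\le Kn^32^n/n!\quad(n\ge4).$$
Hence $\|\sum\rho_ne_n\|^2=\sum\rho_n^2\,n!\,D_n=O(D_4)$.

On degree $n+j$, the operator $\partial^j$ has squared norm at most $\Delta(0)^j(n+j)!/n!$. So $e^{\bar S\partial}$ followed by projection on degrees at most two is bounded. For functions of $x$ we conclude that
$$\mathcal R(\varphi)^2\le K(D^4+\mathcal W)\|\varphi\|^2.$$

*The supremum in (13).* Split a general $\varphi$ as $\varphi_0+\varphi_1$, with $\varphi_0=\mathbb E[\varphi\mid x]$. Since
$$\nabla\varphi_0=\mathbb E[\nabla\varphi\mid x]+\mathrm{Cov}(\varphi,S\mid x)\,k,\qquad k\cdot\Lambda k=|\Delta'(0)|,$$
we have $\mathcal B(\varphi_0)\le K\mathcal B(\varphi)$. By Jensen's inequality the law of $x$ dominates $e^{-\Delta(0)/2}\mathcal N(bk,I)$. Thus $\|\varphi_0\|^2\le K\mathcal B(\varphi)$.

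The function $\varphi_1$ is orthogonal to functions of $x$, and $\mathbb E\varphi_1^2\le s\mathcal B(\varphi)$. Applying the generator to $f$ gives
$$\mathcal R(\varphi_1)=\mathbb E\big[\varphi_1S\,(1+k\cdot\Lambda\nabla f/s)\big].$$
The polynomial $k\cdot\Lambda\nabla f/s$ is bounded in $L^2$, because the rates enter it only through factors $\lambda_i/(s+\lambda_i+\cdots)\le1$. So the supremum is $O(D^4+\mathcal W+s)$.

*The main terms.* Directly,
$$\ell(f)=\chi^2D-\chi^3D^2+\tfrac12\alpha_2^2D_2+\tfrac16\alpha_3(\alpha_3+3\chi^2)D_3.$$
By (14) and (15), $\mathbb E_S(E,e^{\bar S\partial}f)=O(\mathcal W)$. The only term that could be larger is $\bar S\alpha_2\chi\,\mathrm{Var}\,\Delta$, and it has mean zero. Hence $\mathcal R(f)=\rho_1\chi D+\rho_2\alpha_2D_2+O(D^4+\mathcal W)$.

Up to the error in (12), the right side of (13) is therefore
$$\chi^2D+\big(\tfrac12\alpha_2^2-\chi^3\big)D^2+\big(\tfrac16\alpha_3^2+\chi^4-2\chi\alpha_2^2\big)D^3+\tfrac12\alpha_2^2\,\mathrm{Var}\,\Delta.$$
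The coefficients of $D^2$ and $D^3$ are $2\chi^2-3\chi^3$ and $(16\chi^2-96\chi^3+90\chi^4)/6$. By (4), which also holds for fixed $y$, these are the Taylor coefficients of $Q_y$. This proves (12). ∎

## 4. Relaxation laws

At an RS point near the fixed tricritical point, put
$$g(s)=\mathbb EG(\Theta),\qquad V(s)=\mathrm{Var}\,G(\Theta),\qquad W(s)=\mathbb E[(G(\Theta)-g)^2(G(\Theta)+g)].$$
Since $p\ge3$, we have $D\ge\xi'(q+g)-\xi'(q)+\frac12\xi'''(q)V$, with equality up to $O(W)$. Also $\mathrm{Var}\,\Delta=\xi''^2V+O(W)$ and $\mathcal W=O(W)$. Averaging Proposition 7 over $y$ and using (7), we obtain
$$V\le KF(g),\tag{16}$$
$$F(g)=wV+O(g^4+W+s),\qquad w=\tfrac12\xi'''a_2+2\xi''^2(a_2-a_3).\tag{17}$$
The coefficient $w$ corresponds to the vertex $w_2$ of [5]. At the tricritical point $w=a_3/a_2^2$, so $A=\pi^2w/6$.

Next, $G(\infty)=0$ at the tricritical point. To see this, put $d=\Delta(\infty)$ and absorb the constant part of (5) into $y'=y+dS(0)+\sqrt dZ$. Given $y'$, the spin $S(0)$ has probability proportional to $e^{S(0)y'}$. Hence $C=\mathbb E\Psi_{y',\Delta-d}$. Letting $s\to0$ in (12) gives $C(\infty)=Q(d)$. This means $F(G(\infty))=0$, so $G(\infty)=0$ by Proposition 1.

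From now on we work along a sequence as in part (b). By monotonicity in $t$ and continuity in the parameters, $G(t)\to0$ whenever $t\to\infty$ along this sequence. Splitting according to whether $\Theta<s^{-1/2}$, we get, whenever $s\to0$,
$$g\to0,\qquad W=o(V)+O(\sqrt s).\tag{18}$$
By (2), $F(x)=\epsilon^3P(x/\epsilon)+o((x+\epsilon)^3)$ as $x\to0$, and $F(x)\le K(x+\epsilon)^3$ on $[0,1-q]$.

Finally, $sg'(s)=-\mathrm{Cov}(G(\Theta),s\Theta)$, and $G(\Theta)$ lies on each side of $G(1/s)$ with probability at least $1/e$. With (16) this gives
$$|sg'(s)|+|G(1/s)-g(s)|\le3\sqrt V\le K(g+\epsilon)^{3/2}.\tag{19}$$

### 4.1 Scaling function

Equation (17) determines a variance, while we need a slope. The next lemma connects the two without assuming any form for $G$.

**Lemma 8.** *Let $t_n\ge\exp(\epsilon^{-1/4})$ and $x_n=G(t_n)$. Suppose that $\liminf x_n/\epsilon>0$ and $F(x_n)/x_n^3\to Ac^2$ with $c>0$. Then along a subsequence*
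$$f_n(t)=\frac{G(t_nt)-x_n}{x_n^{3/2}}$$
*converges on $(0,\infty)$ to a function $f$. The difference $f(t)-c\ln(1/t)$ is neither positive throughout $(0,1)$ nor negative throughout $(0,1)$.*

*Proof.* Fix $s>0$. By (19), $g(s/t_n)=x_n+O(x_n^{3/2})$. So $\mathbb Ef_n(\Theta)$ is bounded, and (17) and (18) give $\mathrm{Var}f_n(\Theta)\to\pi^2c^2/6$.

The $f_n$ are convex, nonincreasing and bounded in $L^2(e^{-st}dt)$ for every $s$. Along a subsequence they converge locally uniformly to some $f$ with $f(1)=0$. The means converge. The measures $f_n^2dt$ converge to $f^2dt+m_0\delta_0$ for some $m_0\ge0$. Hence
$$\mathrm{Var}f(\Theta)+sm_0=\pi^2c^2/6\qquad\text{for all }s>0,$$
which forces $m_0=0$.

Write $\varpi=-f'\ge0$. Then
$$\mathrm{Var}f(\Theta)=\iint\varpi(u)\varpi(u')\big(e^{-s\max(u,u')}-e^{-s(u+u')}\big)du\,du'=\mathbb E\,\mathcal I(\Theta),$$
where
$$\mathcal I(t)=\iint_{u,u'<t<u+u'}\varpi(u)\varpi(u')\,du\,du'.$$
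By uniqueness of Laplace transforms, $\mathcal I=\pi^2c^2/6$ almost everywhere. Since $\varpi$ is nonincreasing, $\mathcal I(t)\ge t^2\varpi(t)^2/2$, so $t\varpi(t)$ is bounded. Dominated convergence then shows that $\mathcal I$ is continuous, so $\mathcal I(1)=\pi^2c^2/6$.

Replacing $\varpi(u)$ by $c/u$ gives the same value, since $-\int_0^1\ln(1-u)\,du/u=\pi^2/6$. By symmetry of the domain,
$$0=\iint_{u,u'<1<u+u'}\Big(\varpi(u)-\frac cu\Big)\Big(\varpi(u')+\frac c{u'}\Big)du\,du'=\int_0^1\Big[f(t)-c\ln\frac1t\Big]\Big(\varpi(1-t)+\frac c{1-t}\Big)dt.$$
The last factor is positive, which proves the lemma. ∎

*Proof of (b).* Put $Y_\epsilon(u)=G(e^{u/\sqrt\epsilon})/\epsilon$.

*Upper barrier.* Let $l_0=\epsilon^{-1/4}$. We claim that, for a large constant $M$, eventually
$$G(e^l)<M\epsilon+\frac M{(l-l_0)^2}\qquad\text{for all }l>l_0.$$
Otherwise apply Lemma 8 along a subsequence, at the first contact times $t_n$. There $x_n\ge M\epsilon$, so $Ac^2\ge\mu/2$ if $M$ is large. Since $x_n\to0$, we have $\ln t_n-l_0\to\infty$, and the barrier gives $f(t)\le2M^{-1/2}\ln(1/t)$ on $(0,1)$. For large $M$ this contradicts the lemma.

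*Compactness.* The barrier makes $Y_\epsilon$ locally bounded on $(0,\infty)$. By (19), $Y_\epsilon(u)$ differs by $o(1)$ from $g(e^{-u/\sqrt\epsilon})/\epsilon$, which is equicontinuous. Let $Y$ be a subsequential limit. It is continuous, nonnegative and nonincreasing, and (16) gives $P(Y)\ge0$.

Also by (19), $(g+\epsilon)^{-1/2}$ is Lipschitz in $\ln s$. Since $g(1)$ is bounded below, $Y(u)+1\ge1/(Ku^2)$. Thus $Y(0+)=\infty$.

*The slope.* Suppose that $P(Y)>0$ on $[u_1,u_2]$, and that
$$\frac{Y(u_1)-Y(u_2)}{u_2-u_1}<c'<\min_{[u_1,u_2]}\sqrt{P(Y)/A}.$$
Let $u_n$ maximize $Y_\epsilon(u)+c'u$ on this interval. Along a subsequence, $u_n\to\bar u>u_1$. Apply Lemma 8 at $t_n=e^{u_n/\sqrt\epsilon}$. Maximality gives, for $0<t<1$,
$$f(t)\le\frac{c'}{Y(\bar u)^{3/2}}\ln\frac1t,\qquad\text{whereas}\qquad c=\frac{\sqrt{P(Y(\bar u))/A}}{Y(\bar u)^{3/2}}.$$
This contradicts the lemma. Using a minimizer instead shows that the difference quotient cannot exceed the maximum of $\sqrt{P(Y)/A}$. Hence
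$$Y'=-\sqrt{P(Y)/A}\qquad\text{wherever }P(Y)>0.$$

Together with $Y(0+)=\infty$, this determines $Y$ until it reaches $x_*$. A multiple zero is never reached. A simple zero cannot be passed, because $Y\ge0$ and $P(Y)\ge0$. So $Y$ is the function in the theorem, and the whole sequence converges. ∎

*Proof of (a).* Apply (b) to the constant sequence, with $\epsilon=1/\ln^2t$ and $u=1$. Here $P(x)=\mu x^3$ and $Y(u)=4A/(\mu u^2)$. ∎

### 4.2 Relaxation time

*Proof of the first assertion of (c).* Put $u_*=\int_0^\infty\sqrt{A/P}\,dx<\infty$. Since $\tau\ge tG(t)$, part (b) gives $\liminf\sqrt\epsilon\ln\tau\ge u_*$.

For the upper bound, the hypotheses and Proposition 1 give $F(x)\ge(\epsilon^2x+x^3)/K$. Since $W\le2V$, (17) yields
$$\epsilon^2g\le K(V+s)\qquad\text{for }s\le\exp(-\epsilon^{-1/4}).\tag{20}$$
By Minkowski's inequality, $\sqrt{V(s)}\le\int|G'(t)|\,[e^{-st}(1-e^{-st})]^{1/2}dt$. Integrating in $s$ gives, for all $s_1,t_1>0$,
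$$\int_0^{s_1}\sqrt V\,\frac{ds}s\le K\big(G(t_1)+\sqrt{s_1t_1}\big).\tag{21}$$

Suppose that $G(t_1)=x\ge\epsilon^3$ with $t_1\ge\exp(\epsilon^{-1/4})$, and that $G(t_2)\ge x/2$. Take $s_1=\epsilon^6/t_1$. For $1/t_2\le s\le s_1$ we have $g\ge x/4$, so (20) gives $V\ge\epsilon^2x/K$. By (21),
$$\ln(t_2/t_1)\le6\ln(1/\epsilon)+K\sqrt x/\epsilon.$$

Fix $\delta>0$. By (b), $G$ reaches $\delta\epsilon$ at a time between $\exp(\epsilon^{-1/4})$ and $e^{u_*/\sqrt\epsilon}$. Sum the last bound over $x=2^{-j}\delta\epsilon$. This gives $G(t_*)\le\epsilon^3$ at a time with
$$\sqrt\epsilon\ln t_*\le u_*+K\sqrt\delta+o(1).$$
Now $V\le\mathbb EG(\Theta)^2\le st_*+\epsilon^3g$. By (20), $\tau=\lim_{s\to0}g/s\le Kt_*/\epsilon^2$. Letting $\delta\to0$ finishes the proof. ∎

### 4.3 Analysis of the results

Until it reaches $x_*$, the scaling function is
$$Y(u)=\frac{4A}\mu\,\wp(u;g_2,g_3)-\frac{\hat v}{3\mu},\qquad g_2=\frac{\hat v^2-3\mu\hat r}{12A^2},\quad g_3=\frac{\hat v(9\mu\hat r-2\hat v^2)}{432A^3},$$
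as one sees by substituting in $AY'^2=P(Y)$.

The RS hypothesis in (b) can be checked explicitly. If
$$\hat r>\frac{2\min(\hat v,0)^2}{9\mu},$$
then $x^{-2}\int_0^xP$ is a positive quadratic on $[0,\infty)$. By (2), Proposition 1 and Lemma 2, the points of the sequence are then eventually RS. For $\hat v<0$ this region includes the range $2\hat v^2/(9\mu)<\hat r\le\hat v^2/(4\mu)$. There $x_*>0$, so the scaling function stops at a positive plateau although the free energy is replica symmetric.

On a transversal line as in (c) we have $v=O(r)$, because $\nabla r\ne0$. With $\epsilon=\sqrt r$ we get $\hat r=1$ and $\hat v=0$, so the points are eventually RS. Since
$$\int_0^\infty\frac{dx}{\sqrt{x+\mu x^3}}=\frac{\Gamma(1/4)^2}{2\sqrt\pi\,\mu^{1/4}},$$
formula (3) follows. This completes the proof of the theorem.

## 5. Conclusion

The tricritical point located by de Oliveira and Fontanari is an $A_3$ singularity of the actual spin-flip dynamics. The amplitude of the decay, the scaling function and the essential singularity of the relaxation time are all fixed by the static function $F$ and the moments $a_2,a_3$. Time enters only through $\pi^2/6$, the variance of the logarithm of an exponential variable.

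The theorem applies to every tricritical point, and we have not needed or proved that there is only one. It does not cover approaches from the phase with broken replica symmetry, where the law of the initial cavity field changes. Since $N\to\infty$ is taken first, it also does not determine how the relaxation time of a finite system grows with $N$.
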